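\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\hp}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NM}{\mathcal{N}^{\mathcal{M}}}
\newcommand{\HM}{\mathcal{H}^{\mathcal{M}}}
\DeclareMathOperator{\Hess}{Hess}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{\Large\textbf{A Short Proof of the Representation Theorem\\ for Hessian Based Smoothing Splines}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Kim's theorem that the Hessian-penalized smoothing spline on a compact flat manifold exists, is unique, and is a combination of biharmonic Green's functions and functions of vanishing Hessian. Under the Neumann condition in the theorem, one integration by parts shows that the Hessian controls the gradient. The Green's function is then a Riesz representative, and all three claims follow from expanding a square. Manifolds with and without boundary are treated together. No elliptic theory, spectral theory, compact embedding or representer theorem is used. The hypotheses left implicit in the original statement, notably that the dimension is at most three, are shown to be necessary.
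\end{abstract}

\section{Introduction}

On a compact flat $d$-dimensional Riemannian manifold $\M$, the role of the thin-plate bending energy is played by
\begin{equation*}
	\HM(f)=\int_{\M}\norm{\Hess_f(p)}_F^2\,d\mu(p).
\end{equation*}
For data $(p_i,y_i)\in\M\times\mathbb{R}$, $i=1,\cdots,N$, a \textit{smoothing spline} is a minimizer of
\begin{equation}\label{loss}
	\mathcal{L}(f)=\sum_{i=1}^N (y_i-f(p_i))^2+\lambda\,\HM(f).
\end{equation}
The main theorem of Kim \cite[Theorem 3]{kim} asserts that the minimizer exists, is unique, and can be written in terms of a Green's function of $\Delta^2$. When $\M$ has a boundary, the competitors are required to satisfy a Neumann condition, up to a function of zero penalty.

The analytic difficulty is that the penalty involves only second derivatives, while the loss involves values. We observe that the Neumann condition removes this difficulty. If $u$ has zero mean and zero normal derivative, then in $L^2$ norms
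\begin{equation}\label{idea}
	\norm{\nabla u}^2=-\int_{\M}u\,\Delta u\,d\mu\;\leq\;\norm{u}\,\norm{\Delta u}\;\leq\; C_P\norm{\nabla u}\cdot\sqrt{d}\,\norm{\Hess_u},
\end{equation}
where $C_P$ is the constant in the first-order Poincar\'e inequality. Cancelling $\norm{\nabla u}$ gives the estimate we need. What remains is the Riesz representation theorem and a finite linear system.

Section 2 collects the background and Section 3 states the theorem. The proof is in Section 4. In Section 5 we show that the hypotheses cannot be dropped. In particular, the statement in \cite{kim} has no restriction on $d$, but it is false for $d\geq 4$.

\bigskip
There are several earlier routes to results of this kind. The argument in \cite{kim} builds a Green's function from a Dirichlet and a Neumann problem, integrates by parts twice, and applies the representer theorem. The theory of abstract splines \cite{al,bez} and of semi-reproducing kernels \cite[Section 2]{beatson} takes a closed range or completeness property as a hypothesis. For a Hessian penalty this is a second-order Poincar\'e inequality, whose usual proof argues by contradiction from the Rellich--Kondrachov compact embedding. Meng and Perez \cite{meng} study the Hessian penalty on compact manifolds with $d<4$, using that embedding and the representer theorem.

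For the penalty $\int(\Delta f)^2$, the kernel can instead be expanded in Laplace eigenfunctions; see Wahba \cite{sphere} for the sphere, and Sire, Pereira and Romary \cite{sire} for compact manifolds, including the Neumann case. This route needs the spectral theorem and elliptic regularity. It also does not cover the present problem, as the two penalties differ when the boundary is curved; see \cite{stein} for a comparison of their boundary behavior.

The individual steps below are classical. Estimate (\ref{idea}) is the familiar energy estimate for the Neumann problem. Defining the kernel on a complement of the null space follows Meinguet \cite{meinguet}, and the complement we use is Kim's. The linear system is the usual one \cite{wahba}, and it is derived informally in \cite{kim}. Verifying a spline by expanding a square is the standard argument for cubic splines \cite{silver}. Our contribution is to notice that (\ref{idea}) suffices for this theorem, in place of the elliptic, spectral or compactness input of the routes above.

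\section{Theory}

\subsection{Sobolev Spaces}

Throughout, $\M$ is a compact connected Riemannian manifold with smooth, possibly empty, boundary, and $\mu$ is its volume measure scaled to have mass 1. We write $\bar f=\int f\,d\mu$, and $\norm{\cdot}$ for the $L^2(\mu)$ norm of a function or tensor field. The Hilbert space $W^{2,2}(\M)$ is the completion of $C^\infty(\M)$ under
\begin{equation*}
	\norm{f}_{2,2}^2=\norm{f}^2+\norm{\nabla f}^2+\norm{\Hess_f}^2 .
\end{equation*}
Two standard facts \cite[Chapter 4]{taylor} are needed in order to pose the problem at all.
\begin{enumerate}
	\item[(S)] If $d\leq 3$, each $f\in W^{2,2}(\M)$ is continuous and $\sup|f|\leq C_S\norm{f}_{2,2}$.
	\item[(T)] The outward normal derivative extends to a bounded map $\partial_n:W^{2,2}(\M)\rightarrow L^2(\partial\M)$.
\end{enumerate}
The condition $\partial_nf=0$ is vacuous if $\partial\M=\varnothing$. Green's first identity gives
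\begin{equation}\label{green}
	\int_{\M}\langle\nabla g,\nabla f\rangle\,d\mu=-\int_{\M}g\,\Delta f\,d\mu\qquad\text{for } f,g\in W^{2,2}(\M),\quad\partial_nf=0 .
\end{equation}
Indeed, for smooth $f,g$ the two sides differ by a multiple of $\int_{\partial\M}g\,\partial_nf$, and we pass to the limit first in $f$, using (T), and then in $g$. No orientation is required. Since $\Delta f$ is the trace of $\Hess_f$, we also have $\norm{\Delta f}\leq\sqrt d\,\norm{\Hess_f}$.

\subsection{The Poincar\'e Inequality}

The following inequality is textbook material. We recall its direct proof to show that no compact embedding enters through it.

\begin{prop}\label{poincare}
	There is a constant $C_P$ such that $\norm{f-\bar f}\leq C_P\norm{\nabla f}$ for all $f\in W^{2,2}(\M)$.
\end{prop}
\begin{proof}
	By density we may take $f$ smooth. Call a nonempty open set $U$ \textit{good} if $\norm{f-f_U}_{L^2(U)}\leq C_U\norm{\nabla f}$ for all such $f$. Here $f_U$ is the mean over $U$, which is the best constant approximation to $f$ in $L^2(U)$. On a coordinate ball or half-ball $B$ of diameter $r$, relatively compact in its chart,
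	\begin{equation*}
		\iint_{B\times B}|f(x)-f(z)|^2dx\,dz\leq r^2\int_0^1\!\!\iint_{B\times B}|Df(tx+(1-t)z)|^2dx\,dz\,dt\leq 2^dr^2|B|\int_B|Df|^2dx,
	\end{equation*}
	where we integrate first in $x$ if $t\geq 1/2$, and first in $z$ otherwise. The metric on $B$ is comparable to the Euclidean one, so $B$ is good. If good sets $U,V$ meet, then $|f_U-f_V|\,\mu(U\cap V)^{1/2}\leq(C_U+C_V)\norm{\nabla f}$, so $U\cup V$ is good. As $\M$ is connected and covered by finitely many sets $B$, it is good.
\end{proof}

\section{Splines on Flat Manifolds}

Now let $\M$ be flat. Write
\begin{equation*}
	\hp{f}{g}=\int_{\M}\langle\Hess_f,\Hess_g\rangle_F\,d\mu,\qquad \NM=\{f\in W^{2,2}(\M):\Hess_f=0\},
\end{equation*}
so that $\HM(f)=\hp{f}{f}$. An element of $\NM$ is affine on each Euclidean ball in the interior of $\M$. The interior is connected, so such a function is determined by its value and gradient at one interior point. Hence $\NM$ has a basis $\zeta^1,\cdots,\zeta^\nu$ with $\nu\leq d+1$. The points $p_1,\cdots,p_N$ are \textit{unisolvent} if no nonzero element of $\NM$ vanishes at all of them.

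The loss is minimized over
\begin{equation*}
	W^{2,2}_\partial(\M)=\{f\in W^{2,2}(\M):\partial_nf=0\}+\NM,
\end{equation*}
which is all of $W^{2,2}(\M)$ when $\partial\M=\varnothing$.

\begin{defn}\label{greendef}
	A function $G$ on $\M\times\M$ is a \textit{Green's function} for $\Delta^2$ if for every $q\in\M$, in the sense of distributions on the interior of $\M$,
	\begin{equation*}
		\Delta^2G(\cdot,q)=\begin{cases}\delta_q & \partial\M\neq\varnothing,\\ \delta_q-1 & \partial\M=\varnothing.\end{cases}
	\end{equation*}
\end{defn}
Functions are identified with distributions by means of $\mu$. The second line is the usual convention on a closed manifold, where $\Delta^2u=\delta_q$ has no solution, as testing against a constant shows.

\begin{thm}\label{mainthm}
	Let $\M$ be a compact connected flat manifold of dimension $d\leq 3$, with or without boundary. There is a symmetric Green's function $G$ for $\Delta^2$ such that, for every $\lambda>0$ and all data $(p_i,y_i)_{i=1}^N$ with $N\geq1$, the loss (\ref{loss}) has a minimizer in $W^{2,2}_\partial(\M)$ of the form
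	\begin{equation}\label{rep}
		\hat f(p)=\sum_{i=1}^Na_iG(p,p_i)+\sum_{j=1}^{\nu}b_j\zeta^j(p).
	\end{equation}
	Every minimizer has this form. The minimizer is unique if and only if the points are unisolvent, which is always the case when $\partial\M=\varnothing$.
\end{thm}

The points $p_i$ may repeat and may lie on the boundary.

\section{Green's Functions on Manifolds}

\subsection{Construction of the Kernel}

Let $\sigma$ be the surface measure of $\partial\M$ scaled to have mass 1, or $\sigma=\mu$ if there is no boundary. Set
\begin{equation*}
	\mathscr{H}=\Big\{f\in W^{2,2}(\M):\partial_nf=0,\ \int f\,d\sigma=0\Big\}.
\end{equation*}
This subspace is closed by (S) and (T). Since $\NM$ contains the constants, $W^{2,2}_\partial(\M)=\mathscr{H}+\NM$.

\begin{lemma}\label{key}
	There is a constant $C$ such that $\norm{f}_{2,2}\leq C\norm{\Hess_f}$ for all $f\in\mathscr{H}$.
\end{lemma}
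\begin{proof}
	Let $u=f-\bar f$. By (\ref{green}) and Proposition \ref{poincare},
	\begin{equation*}
		\norm{\nabla u}^2=-\int_{\M}u\,\Delta u\,d\mu\leq C_P\sqrt d\,\norm{\nabla u}\,\norm{\Hess_f}.
	\end{equation*}
	Thus $\norm{\nabla u}\leq C_P\sqrt d\,\norm{\Hess_f}$ and $\norm{u}\leq C_P^2\sqrt d\,\norm{\Hess_f}$, which bounds $\norm{u}_{2,2}$. Finally $f=u-\int u\,d\sigma$, so $\norm{f}_{2,2}\leq(1+C_S)\norm{u}_{2,2}$.
\end{proof}

Therefore $\mathscr{H}$ is a Hilbert space under $\hp{\cdot}{\cdot}$, and by (S) evaluation at any $q\in\M$ is bounded on it. The Riesz representation theorem gives $G_q\in\mathscr{H}$ with
\begin{equation}\label{riesz}
	\hp{G_q}{h}=h(q)\qquad\forall h\in\mathscr{H}.
\end{equation}
Define $G(p,q)=G_q(p)=\hp{G_p}{G_q}$. This kernel is symmetric and positive semidefinite.

To see that $G$ is a Green's function, let $\varphi$ be smooth with compact support in the interior. Then $\varphi-\int\varphi\,d\sigma\in\mathscr{H}$, and
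\begin{equation}\label{weak}
	\int_{\M}G_q\,\Delta^2\varphi\,d\mu=\hp{G_q}{\varphi}=\varphi(q)-\int\varphi\,d\sigma .
\end{equation}
The second equality is (\ref{riesz}). For the first, a partition of unity reduces us to $\varphi$ supported in a Euclidean chart. There $\Delta^2\varphi=\sum_{i,j}\partial_i\partial_j(\partial_i\partial_j\varphi)$, and the equality is the definition of the weak derivatives $\partial_i\partial_jG_q$. The last integral in (\ref{weak}) is $0$ if $\partial\M\neq\varnothing$ and $\bar\varphi$ otherwise, as Definition \ref{greendef} requires.

\subsection{Proof of Theorem \ref{mainthm}}

\begin{proof}
	Form the matrices $\mathbf{G}_{ik}=G(p_i,p_k)$ and $\mathbf{Z}_{ij}=\zeta^j(p_i)$. Then $\mathbf{A}=\mathbf{G}+\lambda\mathbf{I}_N$ is positive definite. Let $\mathbf{Z}\mathbf{b}$ be the orthogonal projection of $\mathbf{y}=(y_1,\cdots,y_N)^\top$ onto the column space of $\mathbf{Z}$ for the inner product $\mathbf{v}^\top\mathbf{A}^{-1}\mathbf{w}$, and put $\mathbf{a}=\mathbf{A}^{-1}(\mathbf{y}-\mathbf{Z}\mathbf{b})$. Thus
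	\begin{equation}\label{system}
		(\mathbf{G}+\lambda\mathbf{I}_N)\mathbf{a}+\mathbf{Z}\mathbf{b}=\mathbf{y},\qquad\mathbf{Z}^\top\mathbf{a}=0 .
	\end{equation}
	Define $\hat f\in W^{2,2}_\partial(\M)$ by (\ref{rep}). The first equation says that $y_i-\hat f(p_i)=\lambda a_i$. Moreover,
	\begin{equation}\label{euler}
		\hp{\hat f}{h}=\sum_{i=1}^Na_ih(p_i)\qquad\forall h\in W^{2,2}_\partial(\M).
	\end{equation}
	For $h\in\mathscr{H}$ this is (\ref{riesz}), and for $h\in\NM$ both sides vanish, the right side because $\mathbf{Z}^\top\mathbf{a}=0$. Hence the cross terms cancel when we expand the loss:
	\begin{align*}
		\mathcal{L}(\hat f+h)&=\sum_{i=1}^N(\lambda a_i-h(p_i))^2+\lambda\HM(\hat f)+2\lambda\sum_{i=1}^Na_ih(p_i)+\lambda\HM(h)\\
		&=\mathcal{L}(\hat f)+\sum_{i=1}^Nh(p_i)^2+\lambda\HM(h).
	\end{align*}
	So $\hat f$ is a minimizer, and the minimizers are exactly the functions $\hat f+h$ with $h\in\NM$ vanishing at every $p_i$. They all have the form (\ref{rep}), and there is only one precisely when the points are unisolvent.

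	If $\partial\M=\varnothing$ and $h\in\NM$, then $h-\bar h\in\mathscr{H}$, so $h$ is constant by Lemma \ref{key}. In this case a single point is already unisolvent.
\end{proof}

\begin{rmk}
	Our $G(\cdot,q)$ satisfies the Neumann condition by construction. The proof in \cite{kim} prescribes instead that $G(\cdot,q)$ vanish on $\partial\M$, which the reproducing kernel of $\mathscr{H}$ cannot do for all $q$. By symmetry we would have $G_p=0$ for $p\in\partial\M$, so every element of $\mathscr{H}$ would vanish on the boundary. But any smooth function on $\partial\M$ of mean zero extends to an element of $\mathscr{H}$, by making it constant along the normals in a collar and cutting off.
\end{rmk}

\section{The Hypotheses}

Theorem \ref{mainthm} spells out four conditions: $\lambda>0$, unisolvence, the choice of $\mu$, and $d\leq3$. The first is assumed in \cite[Section 4.1]{kim}. Without it uniqueness fails, as a bump function supported away from the data could be added to any minimizer. We discuss the others in turn.

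\subsection{Sampling}

Unisolvence is mentioned in \cite{kim} just before the theorem, and we have seen that it is equivalent to uniqueness. It holds almost surely if $N\geq\nu$ points are drawn independently from a density. Indeed, the zero set of a nonzero element of $\NM$ is null, since in the interior it lies locally in a hyperplane. Each new point therefore almost surely lowers the dimension of the subspace of $\NM$ vanishing at the earlier points, until that subspace is zero.

In \cite{kim} the measure $\mu$ is introduced as the sampling distribution, but the proof uses it as the volume measure, as we have done. Suppose instead that the penalty is weighted by a density $\rho$ bounded between positive constants. The weighted Hessian norm is equivalent to the unweighted one, so Lemma \ref{key}, the construction (\ref{riesz}) and Section 4.2 apply unchanged. Only (\ref{weak}) changes: the operator becomes $\sum_{i,j}\partial_i\partial_j(\rho\,\partial_i\partial_j\,\cdot\,)$, in the weak sense.

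This change is unavoidable. Take $\M=\mathbb{R}/\mathbb{Z}$, $\rho(x)=1+\frac12\sin2\pi x$, and two distinct points with distinct responses. The spline is not constant, since otherwise (\ref{euler}) would give $\mathbf{a}=0$ and a constant would interpolate the data. By (\ref{euler}), $\rho\hat f''$ is affine on each arc between the points, and it is nonzero on at least one. On that arc $\hat f''$ is not a polynomial, because $\rho$ is not a rational function. On the other hand, Green's functions for $\Delta^2$ on the circle are polynomial away from their poles.

\subsection{Dimensionality}

For $d\geq4$, elements of $W^{2,2}(\M)$ need not be continuous, so (\ref{loss}) is not defined as it stands. No convention for point values repairs the theorem, provided it gives continuous functions their usual values. We use the standard cutoff showing that points have zero capacity.

\begin{prop}
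	Let $\M=\mathbb{R}^d/\mathbb{Z}^d$ with $d\geq4$, let $p_1\neq p_2$, and let $(y_1,y_2)=(1,0)$. For every $\lambda>0$, the loss (\ref{loss}) has no minimizer.
\end{prop}
\begin{proof}
	Choose Euclidean coordinates on a ball $|x|<r$ centered at $p_1$ and omitting $p_2$. Let $\chi$ be smooth, supported in this ball, and equal to 1 for $|x|\leq r/2$. The function
	\begin{equation*}
		u_k(x)=\frac1k\sum_{j=1}^k\chi(2^jx),
	\end{equation*}
	extended by zero, interpolates the data. The Hessians of its summands are supported in annuli with disjoint interiors, so
	\begin{equation*}
		\mathcal{L}(u_k)=\frac{\lambda}{k^2}\sum_{j=1}^k2^{j(4-d)}\,\HM(\chi)\leq\frac{\lambda}{k}\,\HM(\chi)\longrightarrow0 .
	\end{equation*}
	A minimizer would thus have zero loss, hence zero Hessian. It would lift to a periodic affine function on $\mathbb{R}^d$ and so be constant. But every constant has loss at least $1/2$.
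\end{proof}

\end{document}
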